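# Almost Sure Convergence at the Rate $O(1/\sqrt K)$ Takes $\frac12\log^*K$ Full Gradients in Stochastic Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many full gradients a stochastic method needs in order to combine almost surely convergent iterates with a prescribed rate. We consider convex composite problems with convex smooth sample losses and bounded gradient noise, and we require the rate to hold in expectation, uniformly over the problem class. For the rate $O(1/\sqrt K)$ after $K$ samples, in any dimension $n\ge2$, the answer is $\frac12\log^*K$ up to an additive constant, where $\log^*$ is the iterated logarithm. A proximal variance-reduced method with $O(n)$ storage attains this count. The lower bound holds almost surely, with a random additive constant, for every randomized method, even one that chooses the times of its full gradients adaptively and receives exact function values. We also determine the count for a whole family of rates within logarithmic factors of $1/\sqrt K$.

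## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x)=f(x)+r(x),\qquad f(x)=\mathbb E_{\xi\sim P}[\Lambda(x;\xi)],\tag{1.1}$$
where each loss $\Lambda(\cdot;\xi)$ is convex and smooth and $r$ is a closed convex regularizer. We write $F^*$ for the optimal value and $\operatorname{res}(x)=\operatorname{dist}(0,\partial F(x))$ for the residual. A sample gradient $\nabla\Lambda(x;\xi)$ is cheap, while a full gradient $\nabla f(x)$ is expensive.

Fang, Yang and Chen [3] proposed the method PSGA for (1.1). Its gradient estimator is
$$\widetilde\nabla f(x_k)=\begin{cases}\nabla f(x_k)&\text{with probability }1/m,\\ \mu_k+\frac{k}{k+1}\big(\widetilde\nabla f(x_{k-1})-\nu_k\big)&\text{otherwise,}\end{cases}$$
where $\mu_k$ and $\nu_k$ are the gradients of one mini-batch at $x_k$ and $x_{k-1}$. Without strong convexity, they report the bound $\min_{k\le K}\mathbb E\operatorname{res}(x_k)=O(1/\sqrt K)$ together with strong convergence. Their convergence theorem states, under a step-size restriction, that limit points are almost surely optimal. For fixed $m$ and batch size, the number of full gradients grows linearly with the number of samples. We ask how far this number can be reduced if the rate is kept and the whole sequence of iterates must converge.

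Few full gradients are known to give good rates. Mahdavi and Jin [12] obtained an objective gap of $O(1/K)$ from $K$ samples and $O(\log K)$ full gradients. Song, Jiang and Ma [17] reached a gap of $O(1/M)$ with $O(\log\log M)$ full gradients and $M$ samples per epoch. Woodworth and Srebro [18] proved lower bounds on the total number of component queries for finite sums. These results concern accuracy and do not address convergence of the iterates.

Without full gradients, Foster et al. [5] determined the complexity of finding small gradients up to logarithmic factors, and Li et al. [9] obtained a log-free rate for strongly convex problems. Madariaga [11] proved almost sure convergence of stochastic proximal gradient iterates. Recent lower bounds for anytime guarantees [8, 10] apply to SGD with a prescribed step-size schedule. To our knowledge, no earlier work bounds from below the growth of the number of full gradients needed for convergence at a given rate.

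Our contributions are the following. They hold under Assumptions 3.1–3.3, with rate constants that are uniform over the problem class.

- We give a method whose iterates converge almost surely to a minimizer and whose last iterate has expected residual and expected gap $O(1/\sqrt K)$. It uses at most $\frac12\log^*K+O(1)$ full gradients during the first $K$ samples (Theorem 3.12).
- We prove a matching lower bound for $n\ge 2$. Any method with this rate, even for its best iterate, almost surely either fails to converge or uses at least $\frac12\log^*K-O(1)$ full gradients on almost every member of a fixed family of problems (Theorem 4.5).
- Both bounds extend to the rates $\sqrt{\log\log K/(K\psi(K))}$, for slowly growing $\psi$ as in Definition 2.1. Up to an additive constant, the count is the number of applications of $\psi$ needed to reduce $K$ to a constant.

The following intuition explains the count. A full gradient taken at time $t$ reduces the variance near the solution set to about $t^{-c}$. By the law of the iterated logarithm, the data at later times $K$ will sometimes show a false slope of size $\sqrt{t^{-c}\log\log K/K}$. A method with rate $O(1/\sqrt K)$ has to react to slopes much larger than $1/\sqrt K$, either by crossing the solution set or by taking another full gradient. The next full gradient is therefore due when $\log\log K\approx t^c$. For the lower bound, the main difficulty is to build one problem on which this happens forever, although a single full gradient taken inside the solution set would certify optimality.

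Several ingredients come from earlier work. The algorithm combines the SVRG control variate [7], the SARAH recursion and its telescoping variance bound [15], convergence under summable errors [1], and Morozov's discrepancy principle [13]. In statistics, the conflict between consistency and minimax rates [19] and the role of $\log\log K$ in sequential testing [4] are classical. Our lower bound uses the second-moment method for mixtures [6] and hides the minimizer digit by digit, in the spirit of [14].

Section 2 presents the algorithm, and Section 3 analyzes it. Section 4 proves the lower bound. Section 5 concludes.

## 2 Algorithms

Throughout, $\log$ has base 2, and $\log^*t$ is the number of applications of $\log$ needed to bring $t$ to at most 1.

**Definition 2.1.** A function $\psi:[1,\infty)\to[1,\infty)$ is *admissible* if it is nondecreasing, is unbounded, and satisfies $\psi(t^2)\le\kappa\psi(t)$ for some constant $\kappa$. Its associated rate is
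$$\rho(t)=\sqrt{\frac{\log\log t}{t\,\psi(t)}},\qquad t\ge4.$$

Iterating the inequality gives
$$\psi(t)=O\big((\log t)^{\log\kappa}\big).\tag{2.1}$$
Fix $t_\psi\ge1$ such that $\psi(t)\le t/2$ for $t>t_\psi$. Let $\psi^*(t)$ be the number of applications of $\psi$ needed to bring $t$ to at most $t_\psi$. Then $\psi^*$ is nondecreasing and unbounded, and $\psi^*(t)=1+\psi^*(\psi(t))$ for $t>t_\psi$. The main case is $\psi(t)=\log\log t$ for $t\ge4$, extended by 1 below 4. It gives $\rho(t)=t^{-1/2}$ and $\psi^*=\frac12\log^*+O(1)$.

**Table 1.** Full gradients necessary and sufficient for almost sure convergence, up to an additive constant ($n\ge2$).

| Rate after $K$ samples | Full gradients |
|---|---|
| $\sqrt{\log\log K/(K\log\log\log K)}$ | $\frac13\log^*K$ |
| $(\log\log K)^{\alpha}/\sqrt K$ with $\alpha<\frac12$, including $1/\sqrt K$ | $\frac12\log^*K$ |
| $(\log K)^{-\alpha}/\sqrt K$ with $\alpha>0$ | $\log^*K$ |
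| $\rho(K)$ for admissible $\psi$ | $\psi^*(K)$ |

Let $L,\sigma,R>0$ be the smoothness constant, the noise bound and a bound on the norm of a minimizer. Put $D=R+3\sigma/L$ and $G=LD$. For a batch $B$ of samples, $\nabla\Lambda_B$ denotes the average of their gradients. Every batch below is fresh.

**Algorithm 1.**

**Step 1.** Set $j=1$ and $z_0=0$. In stage $j$, use
$$q=2^j,\qquad b_j=q^{13},\qquad \varepsilon_j=G\rho(b_j),\qquad T=\min\{q^7,\lceil1/\rho(b_j)\rceil\}.$$

**Step 2.** For $t=0,\dots,q^4-1$, draw a batch $B$ of size $q^9$ and set
$$z_{t+1}=\operatorname{prox}_{r/L}\big(z_t-\nabla\Lambda_B(z_t)/L\big).$$
Set $y_j=z_{t+1}$ for an independent uniform index $t\in\{q^4/2,\dots,q^4-1\}$.

**Step 3.** If $j=1$ or $\psi(b_j)>2^J$, set $J=j$ and compute the full gradient $\nabla f(y_J)$. Otherwise keep $J$.

**Step 4.** Draw a batch $B$ of size $b_j$. Set $p_0=y_j$ and
$$v_0=\nabla f(y_J)+\nabla\Lambda_B(y_j)-\nabla\Lambda_B(y_J).$$

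**Step 5.** For $t=0,\dots,T$, set $p_{t+1}=\operatorname{prox}_{r/L}(p_t-v_t/L)$. For $t\ge1$, the estimator is computed from a batch $B$ of size $q^6$:
$$v_t=v_{t-1}+\nabla\Lambda_B(p_t)-\nabla\Lambda_B(p_{t-1}).$$

**Step 6.** Let $\tau$ be the first $t\le T$ with $L\|p_{t+1}-p_t\|\le\varepsilon_j$, or $T$ if there is none. Set $\hat x_j=p_{\tau+1}$.

**Step 7.** Set $z_0\leftarrow z_{q^4}$, increase $j$ by one, and go to Step 2.

**Remark 2.2.** The iterate $x_k$ is the latest $\hat x_j$ available after $k$ samples, and is $0$ before the first stage ends. Each sample is used for at most two gradients, and the storage is $O(n)$. The index $J=J(j)$ is deterministic. The exponents are chosen to keep the proofs short.

## 3 Convergence Analysis

We first state the assumptions, the computational model and two known lemmas.

**Assumption 3.1.** The function $r$ is proper, closed and convex, and $F$ has a minimizer $x^*$ with $\|x^*\|\le R$.

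**Assumption 3.2.** Every $\Lambda(\cdot;\xi)$ is convex with an $L$-Lipschitz gradient. The function $f$ is finite, and $\mathbb E\nabla\Lambda(x;\xi)=\nabla f(x)$.

**Assumption 3.3.** For all $x$ and $\xi$, $\|\nabla\Lambda(x;\xi)-\nabla f(x)\|\le\sigma$.

We denote this class of problems by $\mathcal P_n(L,\sigma,R)$.

**Definition 3.4.** A *method* knows $\Lambda,r,L,\sigma,R$, but not $P$. In round $k=1,2,\dots$ it receives an independent sample $\xi_k\sim P$. It then makes finitely many *queries*, possibly none, each returning $(f(x),\nabla f(x))$ at a point of its choice. Finally it outputs $x_k$. All decisions are measurable functions of a random seed and the history. We write $S(t)$ for the number of queries made in rounds $k\le t$.

**Lemma 3.5** (Pinelis [16]). Let $X_1,\dots,X_b$ be i.i.d. centered vectors in a Euclidean space, with $\|X_1\|\le H$ and $\mathbb E\|X_1\|^2\le V$. Then, for $\varepsilon>0$,
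$$\mathbb P\Big(\Big\|\frac1b\sum_iX_i\Big\|\ge\varepsilon\Big)\le2\exp\Big(-\frac{b\varepsilon^2}{2V+2H\varepsilon}\Big).$$

**Lemma 3.6** (conditional Borel–Cantelli lemma [2]). Let $\{\mathcal G_j\}$ be a filtration and let $A_j\in\mathcal G_{j+1}$. If $\sum_j\mathbb P(A_j\mid\mathcal G_j)<\infty$ almost surely, then almost surely only finitely many $A_j$ occur.

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. In this section, $C$ denotes constants depending only on $\psi$. We use the standard inequality
$$\|\nabla h(x)-\nabla h(y)\|^2\le L\langle\nabla h(x)-\nabla h(y),x-y\rangle\tag{3.1}$$
for convex $L$-smooth $h$. It implies that $I-\nabla h/L$ is nonexpansive.

### 3.1 Auxiliary lemmas

The first lemma turns recurrences into counts. It is used for both the upper and the lower bound.

**Lemma 3.7.** Let $\psi$ be admissible, let $c>0$, and let $S:[1,\infty)\to[0,\infty)$ be nondecreasing.

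(a) If $S(t)\le1+S(\psi(t)^c)$ for all large $t$, then $S\le\psi^*+O(1)$.

(b) If $S(t)\ge\min\{1+S(\psi(t)^c),\,c\sqrt{\log\psi(t)}\}$ for all large $t$, then $S\ge\psi^*-O(1)$.

*Proof.* For fixed $a>0$, the ratio $\psi(t^a)/\psi(t)$ lies between two positive constants. Hence $\psi(t)^{1/2}\le\psi(t^a)\le\psi(t)^2$ for large $t$, and so
$$1+\psi^*(\psi(t)^{1/2})\le\psi^*(t^a)\le1+\psi^*(\psi(t)^2).\tag{3.2}$$
In each part, choose $t_0$ so that the hypothesis, (3.2) and $\psi(t)^c\le t/2$ hold for $t>t_0$. The last inequality allows induction over the ranges $t\le2^\ell t_0$.

(a) We may assume $c\ge1$. Put $a=1/(2c)$. The bound $S(t)\le\psi^*(t^a)+S(t_0)$ holds for $t\le t_0$. For larger $t$, induction and (3.2) give
$$S(t)\le1+\psi^*(\psi(t)^{1/2})+S(t_0)\le\psi^*(t^a)+S(t_0).$$
Since $a\le1$, the claim follows.

(b) We may assume $c\le1$. Put $a=2/c$. By (2.1), $\psi(s)\le\sqrt s$ for large $s$, so $\psi^*(s)=O(\log\log s)$. By (3.2), we can enlarge $t_0$ so that $\psi^*(t^a)\le c\sqrt{\log\psi(t)}$ for $t>t_0$.

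The bound $S(t)\ge\psi^*(t^a)-\psi^*(t_0^a)$ holds for $t\le t_0$. It extends by induction, because
$$1+S(\psi(t)^c)\ge1+\psi^*(\psi(t)^2)-\psi^*(t_0^a)\ge\psi^*(t^a)-\psi^*(t_0^a).$$
Since $a\ge1$, the claim follows. ∎

In particular, if one admissible function eventually lies between two positive powers of another, their counts differ by $O(1)$. This gives the explicit entries of Table 1.

**Lemma 3.8.** Suppose that Assumptions 3.1 and 3.2 hold. Let $p^+=\operatorname{prox}_{r/L}(p-v/L)$ and $e=v-\nabla f(p)$. For every $y$ and every minimizer $\bar x$,
$$F(p^+)\le F(y)+\tfrac L2\big(\|p-y\|^2-\|p^+-y\|^2\big)+\|e\|\,\|p^+-y\|,\tag{3.3}$$
$$\|p^+-\bar x\|\le\|p-\bar x\|+\|e\|/L,\tag{3.4}$$
$$\operatorname{res}(p^+)\le L\|p^+-p\|+\|e\|,\qquad L\|p^+-p\|\le\operatorname{res}(p)+\|e\|.\tag{3.5}$$

*Proof.* The point $p^+$ minimizes the $L$-strongly convex function $r+\langle v,\cdot\rangle+\frac L2\|\cdot-p\|^2$. Compare its values at $p^+$ and $y$, and add
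$$f(p^+)\le f(y)+\langle\nabla f(p),p^+-y\rangle+\tfrac L2\|p^+-p\|^2.$$
This gives (3.3). The proximal map and $I-\nabla f/L$ are nonexpansive, and $\bar x$ is a fixed point of the exact step. This gives (3.4).

The first bound in (3.5) follows from the inclusion $L(p-p^+)-\nabla f(p)+\nabla f(p^+)-e\in\partial F(p^+)$. For the second, any $g\in\partial F(p)$ satisfies $p=\operatorname{prox}_{r/L}(p+(g-\nabla f(p))/L)$. Hence $L\|p^+-p\|\le\|g+e\|$. ∎

For the rest of this section, Assumptions 3.1–3.3 hold and all sequences come from Algorithm 1. We first show that Step 2 produces a convergent sequence of moderate accuracy.

**Lemma 3.9.** We have $\|y_j-x^*\|_{L^2}\le D$ and $\|\operatorname{res}(y_j)\|_{L^2}\le5G\,16^{-j}$. Almost surely, $2^j\operatorname{res}(y_j)\to0$ and $y_j$ converges to a minimizer $y_\infty$.

*Proof.* Each gradient error in Step 2 has $L^2$ norm at most $\sigma q^{-9/2}$. Over all stages, these norms sum to at most $\sigma\sum_j2^{-j/2}\le3\sigma$. By (3.4), every $z_t$ is within $L^2$ distance $D$ of $x^*$, and so is $y_j$.

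Fix a stage, and put $N=q^4$ and $\Delta_t=\mathbb EF(z_t)-F^*$. Summing (3.3) with $y=x^*$ gives
$$\sum_{t=1}^N\Delta_t\le\tfrac L2D^2+\sigma D\le\tfrac56LD^2.$$
For $t\ge1$, (3.3) with $y=z_t$ and Young's inequality give
$$\tfrac L4\mathbb E\|z_{t+1}-z_t\|^2\le\Delta_t-\Delta_{t+1}+\frac{\sigma^2}{Lq^9}.$$
Multiplying by $t$ and summing, we obtain
$$\frac L4\sum_{t=1}^{N-1}t\,\mathbb E\|z_{t+1}-z_t\|^2\le\frac56LD^2+\frac{\sigma^2}{2L}\le LD^2.$$
The mean square step at the random index is therefore at most $16D^2/N^2$. By (3.5), $\|\operatorname{res}(y_j)\|_{L^2}\le4Gq^{-4}+\sigma q^{-9/2}\le5Gq^{-4}$. Hence $\sum_j2^j\operatorname{res}(y_j)<\infty$ almost surely.

The gradient errors are also almost surely summable. On this event, (3.4) shows that the distance from the concatenated $z$-sequence to any minimizer converges. The subsequence $\{y_j\}$ is thus bounded. It has a limit point $y_\infty$, which is a minimizer because $\partial F$ has a closed graph. The distance to $y_\infty$ converges and tends to zero along a subsequence, so $y_j\to y_\infty$. ∎

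In stage $j$, write
$$s_t=\|p_{t+1}-p_t\|,\qquad e_t=v_t-\nabla f(p_t),\qquad\bar e_j=\max_{0\le t\le T}\|e_t\|.$$

**Lemma 3.10.** The sequence $\{s_t\}$ is nonincreasing, and $\|\bar e_j\|_{L^2}\le C\varepsilon_j$. Almost surely, $\bar e_j\le\varepsilon_j/4$ for all large $j$.

*Proof.* We proceed in three steps.

**Step 1: the initial error.** Step 3 of the algorithm and (2.1) give $\psi(b_j)\le C2^{J}$. Moreover $J\to\infty$, since $\psi$ is unbounded. By (3.1) and the monotonicity of $\partial r$,
$$V_j:=\mathbb E_\xi\|\nabla\Lambda(y_j;\xi)-\nabla\Lambda(y_J;\xi)\|^2\le L\big(\operatorname{res}(y_j)+\operatorname{res}(y_J)\big)\|y_j-y_J\|.$$
Lemma 3.9 yields $\mathbb EV_j\le20G^216^{-J}$, and $\psi(b_j)V_j\to0$ almost surely. In particular,
$$\|e_0\|_{L^2}\le5G\,4^{-J}b_j^{-1/2}\le\min\{C\varepsilon_j,\;Gq^{-4}\}.\tag{3.6}$$

**Step 2: the accumulated error.** Put $g_t=v_t-v_{t-1}$. Nonexpansiveness of the proximal map and (3.1) for the batch loss give
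$$s_t^2\le\|p_t-p_{t-1}-g_t/L\|^2\le s_{t-1}^2-\tfrac1L\langle g_t,p_t-p_{t-1}\rangle\le s_{t-1}^2.$$
The increments $e_t-e_{t-1}$ are martingale differences. By (3.1) for a single sample,
$$\mathbb E\|e_t-e_{t-1}\|^2\le Lq^{-6}\,\mathbb E\langle g_t,p_t-p_{t-1}\rangle\le L^2q^{-6}\,\mathbb E[s_{t-1}^2-s_t^2].$$
By (3.5), (3.6) and Lemma 3.9, $\|Ls_0\|_{L^2}\le6Gq^{-4}$. Summation and Doob's inequality give
$$\Big\|\max_{t\le T}\|e_t-e_0\|\Big\|_{L^2}\le12Gq^{-7}.\tag{3.7}$$
Also,
$$Gq^{-7}/\varepsilon_j\le\sqrt{\psi(b_j)2^{-j}},\tag{3.8}$$
and the right side is summable in $j$ by (2.1). This proves the $L^2$ bound. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\max_t\|e_t-e_0\|\le\varepsilon_j/8$ for all large $j$.

**Step 3: the almost sure bound on $e_0$.** Let $\mathcal G_j$ be the history before Step 4 of stage $j$. Given $\mathcal G_j$, the vector $e_0$ is the mean of $b_j$ i.i.d. centered vectors. They have norm at most $2\sigma\le G$ and second moment at most $V_j$. Lemma 3.5 gives
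$$\mathbb P(\|e_0\|>\varepsilon_j/8\mid\mathcal G_j)\le2\exp\Big(-\frac{G^2\log(13j)}{128\,\psi(b_j)(V_j+G\varepsilon_j)}\Big).$$
The denominator tends to zero almost surely, so the right side is eventually at most $2j^{-2}$. Lemma 3.6 finishes the proof. ∎

The next lemma shows that Step 6 stops before the gradient error can move the iterate far.

**Lemma 3.11.** Let $\bar x$ be any minimizer and let $d=\|y_j-\bar x\|$. On every sample path,
$$\operatorname{res}(\hat x_j)\le\varepsilon_j+5\bar e_j+4Ld/T.\tag{3.9}$$
If $\bar e_j\le\varepsilon_j/4$, then also
$$\|\hat x_j-\bar x\|\le2d+\varepsilon_j/(2L).\tag{3.10}$$

*Proof.* We claim that
$$Ls_t\le\max\{4\bar e_j,\;4Ld/t\},\qquad1\le t\le T.\tag{3.11}$$
Suppose that $Ls_t>4\bar e_j$. For $1\le i\le t$ we have $s_i\ge s_t$, so (3.3) with $y=p_i$ gives $F(p_{i+1})\le F(p_i)-Ls_t^2/4$. Hence $F(p_i)-F^*\ge(t+1-i)Ls_t^2/4$.

Put $\theta=\sqrt{t(t+1)}$. Summing (3.3) with $y=\bar x$ and using (3.4), we get
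$$\frac{L\theta^2s_t^2}{8}\le\sum_{i=1}^t\big(F(p_i)-F^*\big)\le\frac L2d^2+\bar e_j\sum_{i=1}^t\Big(d+\frac{i\bar e_j}L\Big)\le\frac L2\Big(d+\frac{\theta\bar e_j}L\Big)^2.$$
Thus $Ls_t\le2Ld/t+2\bar e_j\le2Ld/t+Ls_t/2$, which proves (3.11).

Either $Ls_\tau\le\varepsilon_j$ or $\tau=T$, so (3.9) follows from (3.5) and (3.11). Now let $\bar e_j\le\varepsilon_j/4$. If $\tau\ge2$, then $Ls_{\tau-1}>\varepsilon_j$, and (3.11) gives $(\tau-1)\varepsilon_j\le4Ld$. This inequality is trivial for $\tau\le1$. By (3.4),
$$\|\hat x_j-\bar x\|\le d+\frac{(\tau+1)\varepsilon_j}{4L}\le2d+\frac{\varepsilon_j}{2L}.\qquad∎$$

### 3.2 The upper bound

**Theorem 3.12.** Let $\psi$ be admissible, and suppose that Assumptions 3.1–3.3 hold. There is a constant $C$, depending only on $\psi$, such that Algorithm 1 has the following properties.

(a) The sequence $\{x_k\}$ converges almost surely to a minimizer of $F$.

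(b) For all $K\ge3\cdot2^{13}$,
$$\mathbb E\operatorname{res}(x_K)\le C(LR+\sigma)\rho(K),\qquad\mathbb EF(x_K)-F^*\le C\frac{(LR+\sigma)^2}{L}\rho(K).$$

(c) For all $K$, $S(K)\le\psi^*(K)+C$.

*Proof.* (a) By Lemma 3.10, almost surely (3.10) holds for all large $j$ and all minimizers $\bar x$. Taking $\bar x=y_\infty$ gives $\hat x_j\to y_\infty$.

(b) By (3.8), $1/T\le C\rho(b_j)$. Also $(T+1)\rho(b_j)\le3$. Hence (3.9), (3.4) and Lemmas 3.9 and 3.10 give
$$\|\operatorname{res}(\hat x_j)\|_{L^2}\le CG\rho(b_j),\qquad\|\hat x_j-x^*\|_{L^2}\le D+\frac{T+1}{L}\|\bar e_j\|_{L^2}\le CD.$$
The gap is bounded using $F(x)-F^*\le\operatorname{res}(x)\|x-x^*\|$ and the Cauchy–Schwarz inequality.

Stage $j$ uses a deterministic number of samples between $2b_j$ and $3b_j$. If $j$ is the last stage completed by round $K$, then $b_j\le K\le2^{15}b_j\le b_j^4$. Therefore $\rho(b_j)\le C\rho(K)$.

(c) Let $J_1<J_2<\cdots$ be the stages that compute a full gradient, and put $\bar S(t)=\#\{i:b_{J_i}\le t\}$. Step 2 of stage $j$ uses $b_j$ samples, so $S\le\bar S$. The rule in Step 3 gives $b_{J_i}<\psi(b_{J_{i+1}})^{13}$. Hence $\bar S(t)\le1+\bar S(\psi(t)^{13})$, and Lemma 3.7(a) applies. ∎

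**Remark 3.13.** For $\rho(K)=K^{-1/2}$, weaker forms of convergence cost less.

1. Omit Step 3 and take $v_0=\nabla\Lambda_B(y_j)$. Then $\|e_0\|_{L^2}\le\sigma b_j^{-1/2}$, and the proof of (b) is unchanged. Moreover $\sum_j\operatorname{res}(\hat x_j)<\infty$ almost surely. So the rate and the optimality of all limit points can be obtained with no full gradients.
2. Replace Step 3 by any deterministic schedule with $J\to\infty$. By (3.6)–(3.8), $\bar e_j/\varepsilon_j\to0$ in $L^2$. So the rate and convergence in probability can be obtained with an arbitrarily slowly growing number of full gradients.

## 4 Lower Bound

Put $\operatorname{err}(x)=\min\{\operatorname{res}(x),F(x)-F^*\}$. We consider methods for which there are constants $C_0,K_0$ such that
$$\mathbb E\min_{k\le K}\operatorname{err}(x_k)\le C_0\rho(K)\quad\text{for all }K\ge K_0\text{ and all problems in }\mathcal P_n(L,\sigma,R)\text{ with }r=0.\tag{4.1}$$
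Either bound in Theorem 3.12(b) implies (4.1). So does a uniform bound of order $\rho(K)$ on $\min_{k\le K}\mathbb E\operatorname{res}(x_k)$, the quantity used in [3].

It suffices to treat $n=2$ and $(L,\sigma,R)=(1,1,3)$. For other parameters, replace $\Lambda(x;\xi)$ by $\lambda\Lambda(x/s;\xi)$, with $s=R/3$ and $\lambda=\min\{Ls^2,\sigma s\}$, and add unused coordinates. This changes $\operatorname{err}$ by a bounded factor.

### 4.1 The hard problems

Write $x=(a,w)$ and $\delta_i=2^{-i}$. A sample is a triple $\xi=(i,\zeta,c)$, with a level $i\ge1$, a sign $\zeta\in\{\pm1\}$ and a center $c\in\mathbb R$. Define
$$\Phi_\xi(a,w)=\max\{|a-c|,\ |w|-1,\ \delta_i(5+\zeta w)\},\qquad\Lambda(x;\xi)=\min_y\Big\{\delta_i\Phi_\xi(y)+\tfrac12\|y-x\|^2\Big\}.$$
The function $\Phi_\xi$ is a maximum of five affine pieces with slopes of norm at most 1. We call $\delta_i(5+\zeta w)$ the *inner* piece and the other four the *outer* pieces. As a Moreau envelope, $\Lambda(\cdot;\xi)$ is convex and 1-smooth, and
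$$\|\nabla\Lambda\|\le\delta_i\le\tfrac12,\qquad\delta_i\Phi_\xi-\tfrac12\delta_i^2\le\Lambda\le\delta_i\Phi_\xi.\tag{4.2}$$

Suppose that one piece $\ell$ exceeds all others at $x$ by at least $2\delta_i$. Then $\ell$ is active at $y=x-\delta_i\nabla\ell$, so this $y$ attains the minimum and
$$\Lambda(x;\xi)=\delta_i\ell(x)-\tfrac12\delta_i^2\|\nabla\ell\|^2,\qquad\nabla\Lambda(x;\xi)=\delta_i\nabla\ell.\tag{4.3}$$

For $u\in[0,1)$, let $u_i=\delta_i\lfloor u/\delta_i\rfloor$ be its truncation to $i$ binary digits. Put $c_i(u)=(4u_i-u_{i+1})/3$. Then
$$|c_i(u)-u|\le2\delta_i,\qquad\sum_{i\ge h}\delta_i^2c_i(u)=\tfrac13\,4^{1-h}u_h,\tag{4.4}$$
where the sum telescopes.

In the problem $f_u$, a *label* $(i,\zeta)$ is drawn with probability $\delta_i/2$, and the sample is $(i,\zeta,c_i(u))$. The *tilted* problem $f_{u,i,\beta}$ differs only at level $i$, where the label $(i,\zeta)$ has probability $\delta_i(1+\beta\zeta)/2$. By (4.2), all these problems satisfy Assumptions 3.2 and 3.3 with $L=\sigma=1$.

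On the segment $\{u\}\times[-1,1]$, the inner piece of level $j$ is at least $4\delta_j$ and the outer pieces are at most $2\delta_j$. By (4.3) and convexity,
$$\Lambda\big(x;(j,\zeta,c_j(u))\big)\ge\delta_j^2(5+\zeta w)-\tfrac12\delta_j^4\quad\text{for all }x,\tag{4.5}$$
with equality on the segment. Averaging shows that the whole segment minimizes $f_u$. Hence $f_u\in\mathcal P_2(1,1,3)$.

A tilt selects one end of the segment. To state this, define
$$\chi(x)=\max\{|a-u|,\,|w|-1\},\qquad U_i^\pm=\{x:\chi(x)\le8\delta_i,\ \pm w\ge\tfrac12\}.$$

**Lemma 4.1.** Let $i\ge4$, $0<\beta\le\frac12$ and $\gamma=\beta\delta_i^3$. The problem $f_{u,i,\beta}$ belongs to $\mathcal P_2(1,1,3)$ and has $\operatorname{err}(x)\ge\gamma/2$ for all $x\notin U_i^-$. The same holds for $f_{u,i,-\beta}$ and $U_i^+$.

*Proof.* By symmetry, it suffices to treat $g=f_{u,i,\beta}$. Put $x^-=(u,-1)$. Under the tilted law, the right side of (4.5) has mean $g(x^-)+\gamma(w+1)$.

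By (4.2) and (4.4), the slack in (4.5), averaged uniformly over $\zeta$, is at least $\delta_j(\chi-8\delta_j)_+$. Keeping only the slack of the untilted level $j=i+1$, we obtain
$$g(x)-g(x^-)\ge\gamma(w+1)+\tfrac14\delta_i^2(\chi-4\delta_i)_+.\tag{4.6}$$
We show that, for $x\notin U_i^-$, the right side is at least $\frac\gamma2\max\{1,\,|w+1|+\chi\}$.

- If $\chi\le8\delta_i$, then $w+1>\frac12\ge\chi$, and the first term suffices.
- If $\chi>8\delta_i$, the second term is at least $\delta_i^2\chi/8$. Use $w+1\ge|w+1|-2\chi$ and $\gamma\le\delta_i^2/32$. The right side of (4.6) is then at least $\gamma|w+1|+\delta_i^2\chi/16$. Finally, $\delta_i^2\chi/16\ge\gamma\max\{1,\chi\}$.

Since $\|x-x^-\|\le|w+1|+\chi$, we have proved that
$$g(x)-g(x^-)\ge\tfrac\gamma2\max\{1,\|x-x^-\|\},\qquad x\notin U_i^-.$$
This bounds the gap, and by convexity it also bounds $\|\nabla g(x)\|$. It further shows that $g$ attains its minimum in the compact set $U_i^-$, which lies in the ball of radius 3. ∎

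Next we describe what a query can reveal. Let $H_h(u)$ be the set of points $(a,w)$ for which at least one of the numbers
$$a,\qquad a+(|w|-1),\qquad a-(|w|-1)$$
is within $24\delta_h$ of $u$. These sets decrease with $h$. For fixed $x$, the set $\{u:x\in H_h(u)\}$ has measure at most $144\delta_h$.

**Lemma 4.2.** Let $h\ge1$ and $x\notin H_h(u)$. A query at $x$ has the same answer for $f_u$, for every $f_{u'}$ with $u'_h=u_h$, and for every $f_{u,h,\beta}$.

*Proof.* We have $|a-u|>24\delta_h$ and $\big||a-u|-(|w|-1)\big|>24\delta_h$. Hence the largest of the four numbers $\pm(a-u)$, $\pm w-1$ equals $\chi>24\delta_h$ and exceeds the other three by more than $24\delta_h$.

Let $u'_h=u_h$ and $i\ge h$. Replacing $u$ by $c_i(u')$ changes each of the four numbers by at most $3\delta_h$. The inner piece is at most $\delta_i(6+\chi)\le6\delta_h+\chi/2$. So one outer piece exceeds all other pieces by more than $2\delta_h$. Which of the four it is does not depend on $i$, $\zeta$ or $u'$.

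By (4.3), the value and gradient at $x$ of a loss of level $i\ge h$ do not depend on $\zeta$. This proves the claim for $f_{u,h,\beta}$.

The gradients of these losses also do not depend on $u'$. Their total contribution to $f_{u'}(x)$ depends on $u'$ only through $\sum_{i\ge h}\delta_i^2c_i(u')$, which is determined by $u_h$ by (4.4). The centers of the levels $i<h$ are determined by $u_h$ as well. ∎

### 4.2 Counting the queries

We first show that a method cannot query $H_i(u)$ early. Put $N_i=\lfloor\sqrt i/2\rfloor$.

**Lemma 4.3.** Fix any method. For almost every $u$, its run on $f_u$ almost surely has the following properties.

(a) For all large $i$, no query in $H_i(u)$ is both among the first $N_i$ queries and made in a round $k\le2^{i/4}$.

(b) No iterate has first coordinate $u$.

*Proof.* (a) Draw $u$ uniformly, independently of the seed and the labels. Fix a large $i$. For $0\le\nu\le N_i$, put $h_\nu=\lfloor i/2\rfloor+\nu N_i$, so that $h_\nu\le i$. Except with probability at most $4\cdot2^{-i/4}$, all labels in rounds $k\le2^{i/4}$ have level below $h_0$.

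Consider an auxiliary run with the same seed and labels. Its samples use the centers $c_j(u_{h_0})$, and its $\nu$-th query is answered by $f_{u_{h_\nu}}$. It stops after $N_i$ queries or after round $\lfloor2^{i/4}\rfloor$. Where necessary, we extend the decision rules arbitrarily to inconsistent histories.

The existence and location of the $\nu$-th auxiliary query are determined by the seed, the labels and $u_{h_{\nu-1}}$. Given these, $u$ is uniform on an interval of length $\delta_{h_{\nu-1}}$. So this query lies in $H_{h_\nu}(u)$ with probability at most $144\cdot2^{-N_i}$.

Suppose that none of these exceptional events occurs. By Lemma 4.2 and induction, the true run agrees with the auxiliary run until the latter stops. Since $H_i(u)\subset H_{h_\nu}(u)$, the assertion holds for this $i$. The failure probability is at most $4\cdot2^{-i/4}+144N_i2^{-N_i}$, which is summable. The Borel–Cantelli lemma and Fubini's theorem give (a).

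(b) Apply (a) to the method that also queries each $x_k$ in round $k$ and ignores the answer. A point with first coordinate $u$ lies in every $H_i(u)$, so it cannot be an iterate. ∎

We now show that the rate forces either a query in $H_i(u)$ or a crossing of the segment. Let $M_i$ be the least positive integer with $\psi(4^{M_i})\ge2^{8i}$. By (2.1), $M_i$ grows at least exponentially in $i$.

**Lemma 4.4.** Suppose that a method satisfies (4.1), and fix $u$. Almost surely, its run on $f_u$ has the following property for all large $i$. By round $16^{M_i}$, either it has made a query in $H_i(u)$, or its iterates have visited both $U_i^-$ and $U_i^+$.

*Proof.* Fix a large $i$, and put $M=M_i$ and $A=\sqrt{\frac12\ln M}$. Regard the run on $f_u$ as a function of the seed and the labels $(i_k,\zeta_k)$, and let $\mathbb P$ be their law. Let $\mathcal B$ be the event that, up to round $16^M$, no query lies in $H_i(u)$ and no iterate lies in $U_i^-$.

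**Step 1: $\mathcal B$ is unlikely under a tilt.** For $M<\nu\le2M$, put $\beta_\nu=A2^{-\nu}\le\frac12$. Let $\mathbb Q_\nu$ have density
$$Z_\nu=\prod_{k\le4^\nu}\big(1+\beta_\nu\zeta_k\mathbf 1\{i_k=i\}\big)$$
with respect to $\mathbb P$. Under $\mathbb Q_\nu$, the first $4^\nu$ samples have the law of the tilted problem $f_{u,i,\beta_\nu}$.

Run the method on that problem for $4^\nu$ rounds, with the same seed and labels. On $\mathcal B$, Lemma 4.2 shows that this run agrees with the run on $f_u$. It therefore avoids $U_i^-$. Lemma 4.1, Markov's inequality and (4.1) give
$$\mathbb Q_\nu(\mathcal B)\le\frac{2C_0\rho(4^\nu)}{\beta_\nu\delta_i^3}\le\frac{2C_08^i}{A}\sqrt{\frac{\log(4M)}{\psi(4^M)}}\le C_12^{-i},$$
where $C_1$ depends only on $C_0$.

**Step 2: the average tilt is close to $\mathbb P$.** For $\nu\le\nu'$, independence gives
$$\mathbb E[Z_\nu Z_{\nu'}]=(1+\beta_\nu\beta_{\nu'}\delta_i)^{4^\nu}\le\exp\big(A^22^{\nu-\nu'}\big)\le1+\sqrt M\,2^{\nu-\nu'}.$$
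The last inequality uses the convexity of the exponential and $e^{A^2}=\sqrt M$. Hence $\bar Z=M^{-1}\sum_\nu Z_\nu$ has mean 1 and variance at most $3/\sqrt M$. It follows that
$$\mathbb P(\mathcal B)\le\mathbb E[\bar Z\mathbf 1_{\mathcal B}]+\mathbb E|\bar Z-1|\le C_12^{-i}+2M_i^{-1/4}.$$

This bound is summable in $i$. Negative tilts give the same bound for $U_i^+$, and the Borel–Cantelli lemma finishes the proof. ∎

**Theorem 4.5.** Let $\psi$ be admissible, $n\ge2$ and $L,\sigma,R>0$. Suppose that a method satisfies (4.1). Then, for almost every $u\in[0,1)$, its run on $f_u$ almost surely satisfies
$$\{x_k\}\text{ converges}\quad\Longrightarrow\quad\inf_{K\ge1}\big(S(K)-\psi^*(K)\big)>-\infty.$$
In particular, for $\rho(K)=K^{-1/2}$, convergence almost surely requires $S(K)\ge\frac12\log^*K-O(1)$. The additive constant may depend on $u$ and on the sample path.

*Proof.* Fix $u$ and a sample path for which the conclusions of Lemmas 4.3 and 4.4 hold. Suppose that $\{x_k\}$ converges. Then one of the half-planes $\{w\le-\frac12\}$ and $\{w\ge\frac12\}$ contains only finitely many iterates. None of these has first coordinate $u$. So the corresponding set $U_i^-$ or $U_i^+$ contains no iterate once $i$ is large.

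By Lemma 4.4, for all large $i$ there is a query in $H_i(u)$ by round $16^{M_i}$. By Lemma 4.3(a), this query comes after round $2^{i/4}$ or after the first $N_i$ queries. Therefore
$$S(16^{M_i})\ge\min\{1+S(2^{i/4}),\,N_i\}.\tag{4.7}$$

For large $t$, let $i$ be the largest integer with $2^{8i}\le\psi(t^{1/4})$. The integer $M=\lfloor\frac14\log t\rfloor$ satisfies $4^M\ge t^{1/4}$ and $16^M\le t$. Hence $16^{M_i}\le t$. Admissibility also gives $2^{8i}>\psi(t)/(256\kappa^2)$. So (4.7) implies, for all large $t$,
$$S(t)\ge\min\Big\{1+S\big(\psi(t)^{1/40}\big),\ \tfrac1{40}\sqrt{\log\psi(t)}\Big\}.$$
Lemma 3.7(b) completes the proof. ∎

## 5 Conclusion

For convex composite problems with convex smooth losses and bounded noise, we have determined the number of full gradients needed for almost sure convergence at a uniform rate $\rho(K)$. For every admissible $\psi$ and every dimension $n\ge2$, it is $\psi^*(K)$ up to an additive constant. At the rate $O(1/\sqrt K)$ reported for PSGA, the linear number of full gradients can thus be reduced to $\frac12\log^*K+O(1)$, and no further if the whole sequence is to converge. The lower bound uses a distribution with infinitely many atoms and a rate constant that is uniform over the class. It does not cover finite sums of a fixed size, or rate constants that depend arbitrarily on the problem.

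## References

[1] P. L. Combettes and V. R. Wajs. Signal recovery by proximal forward-backward splitting. *Multiscale Model. Simul.* 4, 2005.

[2] R. Durrett. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[3] C. Fang, H. Yang and S. Chen. A proximal stochastic gradient method with adaptive step size and variance reduction for convex composite optimization. arXiv:2509.11043, 2025.

[4] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 1964.

[5] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

[6] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[7] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

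[8] G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

[9] C. J. Li, W. Mou, M. J. Wainwright and M. I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. arXiv:2008.12690, 2020.

[10] R. Li, K. Chen and T. Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.

[11] J. I. Madariaga. Convergence of the iterates of the stochastic proximal gradient method. arXiv:2604.13388, 2026.

[12] M. Mahdavi and R. Jin. MixedGrad: An $O(1/T)$ convergence rate algorithm for stochastic smooth optimization. arXiv:1307.7192, 2013.

[13] V. A. Morozov. On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.* 7, 1966.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

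[15] L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[17] C. Song, Y. Jiang and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*, 2020.

[18] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[19] Y. Yang. Can the strengths of AIC and BIC be shared? *Biometrika* 92, 2005.
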